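# Beyond NP-completeness: Nash product social welfare under Borda and related scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the allocation of indivisible goods to agents with additive utilities, with the aim of maximizing the Nash product. Darmann and Schauer proved that the threshold version of this problem is NP-complete for Borda and Lexicographic scores. We determine how far this hardness can be strengthened. Computing the maximum Nash product is $\mathrm{FP}^{\mathrm{NP}}$-complete, and deciding whether a given agent receives a given good in some optimal allocation is $\mathrm{P}^{\mathrm{NP}}$-complete. Both results hold for Borda scores, for Lexicographic scores, for scores in $\{0,1,2\}$, and for Quasi-Indifference scores whose parameter is efficiently computable and has polynomially bounded numerator and denominator. We also prove that the threshold problem is NP-complete for Quasi-Indifference scores, which Darmann and Schauer left open. Finally, for Borda scores with a fixed integer number $c\ge2$ of goods per agent, it is NP-hard to approximate the maximum geometric mean of the utilities within $1+\Omega(1/c^2)$. This order is tight as $c$ grows.

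## 1 Introduction

A common way to divide indivisible goods is to collect rankings from the agents, convert ranks into scores, and choose an allocation that maximizes the product of the agents' total scores. Darmann & Schauer (2015) showed that this can be done in polynomial time for Approval scores. For Borda and Lexicographic scores, they proved it NP-complete to decide whether a given Nash product can be reached. They left open the case of Quasi-Indifference scores and the question of approximation.

NP-completeness of a threshold problem does not determine how hard it is to compute the optimum. Krentel (1988) measured this by the number of queries to an NP oracle. For a polynomially bounded integer objective, logarithmically many queries suffice. Problems with exponentially large weights, such as the travelling salesperson problem, can be complete for polynomially many adaptive queries. Several rules whose input consists only of rankings lie on the lower level: the Dodgson and Kemeny winner problems are $\mathrm{P}^{\mathrm{NP}[\log]}$-complete (Hemaspaandra et al. (1997, 2005)). The maximum egalitarian welfare under Borda scores can also be found with logarithmically many queries.

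We show that the Nash product lies on the upper level, even when no score exceeds 2. To imitate exponential weights, one needs products of small numbers that are exponentially close to each other, at many different scales. The pigeonhole principle shows that such products exist, but does not construct them. Our reduction avoids constructing them. Instead, it forces every optimal allocation to find them.

**Related work and our contribution.** Maximizing the geometric mean of additive utilities is APX-hard (Lee (2017), Garg et al. (2024)), even for utilities in $\{0,1,2\}$ (Fitzsimmons et al. (2024)). Aggarwal et al. (2026) give a $(\sqrt2+\varepsilon)$-approximation for superincreasing utilities. They also prove APX-hardness when each good is worth at least twice the next. Baumeister et al. (2017) treat egalitarian welfare under positional scores. Hardness above NP is known for the existence of envy-free Pareto optimal allocations (de Keijzer et al. (2009)). We are not aware of an earlier $\mathrm{P}^{\mathrm{NP}}$-hardness result for the Nash product with small scores, or of an inapproximability result for Borda scores.

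Theorems 3.5, 3.6 and 3.9 give the completeness results. Thus, adding the score 2 to the Approval scores 0 and 1 takes the problem from polynomial time to the highest complexity that an NP optimization problem can have. Theorem 3.11 bounds the approximability for Borda scores from both sides. Throughout, the number of agents is part of the input.

## 2 Formal Framework

### 2.1 Preliminaries

There are $m$ items and $n$ agents. An *allocation* $P$ partitions the items into bundles $P(a)$, one per agent. The utility $u_a(P)$ is the sum of the scores $u_a(r)$ over $r\in P(a)$. The *Nash product* is $sw_N(P)=\prod_a u_a(P)$. Its maximum is denoted by $\mathrm{opt}$, and an allocation attaining it is *optimal*.

We use four types of scores. In the first three, each agent ranks all items strictly.

- *Borda:* $u_a(r)=m+1-rank_a(r)$.
- *Quasi-Indifference:* $u_a(r)=1+\varepsilon\,(m-rank_a(r))$, where $\varepsilon=\varepsilon(m)\in(0,1]$ is rational and computable in time polynomial in $m$.
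- *Lexicographic:* $u_a(r)=2^{m-rank_a(r)}$.
- *Ternary:* the scores $u_a(r)\in\{0,1,2\}$ are given in the input.

We call $\varepsilon$ *polynomially bounded* if its numerator and denominator are bounded by a polynomial in $m$. An example is $\varepsilon=m^{-3}$.

We need two elementary facts. By Chebyshev's estimates, the least odd prime not dividing an integer $Z\ge2$ is $O(\log Z)$. Also,

$$\ln(1+x)\le x-\tfrac14\min\{x^2,1\}\qquad(x>-1).\tag{1}$$

### 2.2 Problem Definitions

Each problem below is defined for each type of scores.

**Definition 2.1** (NPSW)

GIVEN: An instance and a rational number $\kappa$.
QUESTION: Is $\mathrm{opt}\ge\kappa$?

**Definition 2.2** (NPSW-Value)

GIVEN: An instance.
TASK: Compute $\mathrm{opt}$.

**Definition 2.3** (NPSW-Item)

GIVEN: An instance, an agent $a$ and an item $r$.
QUESTION: Is $r\in P(a)$ for some optimal allocation $P$?

After clearing denominators, $\mathrm{opt}$ is an integer of polynomial length. Binary search therefore places NPSW-Value in $\mathrm{FP}^{\mathrm{NP}}$, and one more query places NPSW-Item in $\mathrm{P}^{\mathrm{NP}}$. Clearly NPSW is in NP, so only hardness needs proof.

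For functions we use Krentel's *metric reductions*, which make one call to the target function, with polynomial-time computation before and after. For decision problems we use many-one reductions.

## 3 Complexity of NPSW

### 3.1 The main tool: independent weights

We start from two known results.

**Theorem 3.1** (Krentel (1988)) *Computing the lexicographically largest satisfying assignment of a Boolean formula is $\mathrm{FP}^{\mathrm{NP}}$-complete. Deciding whether its last bit is 1 is $\mathrm{P}^{\mathrm{NP}}$-complete. If $\mathrm{FP}^{\mathrm{NP}}=\mathrm{FP}^{\mathrm{NP}[\log]}$, then $\mathrm{P}=\mathrm{NP}$.*

We may assume that the formula is satisfiable and in conjunctive normal form. For the first property, add a new leading variable whose value 1 enforces the formula and whose value 0 forces all variables to 0. For the second, append the usual gate variables, followed by a copy of the former last variable.

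From now on, $\varphi$ is such a formula, with variables $x_1,\dots,x_k$ and largest satisfying assignment $x^*$. An *encoding* of $\varphi$ is an instance, together with an agent $a$ and an item $r$, such that

- $x^*$ can be computed from $\varphi$ and $\mathrm{opt}$ in polynomial time, and
- in every optimal allocation $P$, we have $r\in P(a)$ if and only if $x^*_k=1$.

A polynomial-time construction of encodings proves hardness of both NPSW-Value and NPSW-Item.

A *1-in-3 formula* is a list of clauses, each consisting of three distinct unnegated variables. A *solution* makes exactly one variable of each clause true. By repeating clauses, we always assume that each variable occurs at least twice.

**Theorem 3.2** (cf. Schaefer (1978)) *Given a Boolean circuit, one can construct in polynomial time a 1-in-3 formula whose solutions, restricted to the input variables of the circuit, are exactly the accepted inputs.*

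The next lemma supplies the different scales.

**Lemma 3.3** *Let $G_1,\dots,G_k$ be sets of $3k$ real numbers, each set having pairwise distinct subset sums. Then there are nonzero numbers $d_1,\dots,d_k$ such that*

- *$d_j$ is a combination of the elements of $G_j$ with coefficients in $\{-1,0,1\}$, and*
- *for $i\ne j$, one of $|d_i|,|d_j|$ is at least twice the other.*

**Proof.** Suppose $d_1,\dots,d_{j-1}$ have been chosen. Give each subset sum $s$ of $G_j$ the colour

$$\big(\lfloor 2s/|d_i|\rfloor \bmod 5\big)_{i<j}.$$

There are $8^k$ sums and at most $5^{k-1}$ colours, so two sums $s\ne s'$ have the same colour. Put $d_j=s-s'$. For each $i<j$, the two floors are equal or differ by at least 5. In the first case $|d_j|<|d_i|/2$, and in the second $|d_j|>2|d_i|$. □

A prime *occurs* in a positive rational number if its exponent in that number is nonzero. A sequence $w_1,\dots,w_N$ of positive rationals is *triangular* if it comes with primes $p_1,\dots,p_N$ such that $p_i$ occurs in $w_i$ but in none of $w_1,\dots,w_{i-1}$. From a product $\prod_i w_i^{e_i}$ with integer exponents, one can then recover $e_N,e_{N-1},\dots,e_1$ in turn. In particular, the numbers $\ln w_i$ have distinct subset sums.

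**Proposition 3.4** *Given $\varphi$ and any triangular sequence of length $N=3k^2$, one can construct in polynomial time a solvable 1-in-3 formula $F$, with distinguished variables $y_i,y_i'$ $(1\le i\le N)$ and $v^*$, that has the following property. Give $y_i$ and $y_i'$ weight $w_i$, and all other variables weight 1. Let $W(\tau)$ be the product of the weights of the true variables of a solution $\tau$. Then*

1. *$x^*$ can be computed in polynomial time from the given data and $\max_\tau W(\tau)$;*
2. *every solution maximizing $W$ has $v^*=x_k^*$.*

**Proof.** Split $\{1,\dots,N\}$ into blocks $B_1,\dots,B_k$ of size $3k$. For an assignment to the variables $y_i,y_i'$, put

$$d_j=\sum_{i\in B_j}(y_i+y_i'-1)\ln w_i .$$

Call the assignment *separated* if the $d_j$ are nonzero and any two of their absolute values differ by a factor of at least 2. In that case, list the $d_j$ by decreasing absolute value, and write 1 for each positive and 0 for each negative entry. This is the *word* of the assignment.

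Consider a circuit that accepts if the assignment is separated, its word satisfies $\varphi$, and $v^*$ is the last bit of the word. Each $e^{d_j}$ is a rational number of polynomial length, and the tests on the $d_j$ only compare these numbers, their reciprocals and their squares. Hence the circuit can be built in polynomial time. Let $F$ be the formula given by Theorem 3.2. Each solution satisfies

$$W(\tau)=e^{d_1+\dots+d_k}\prod_i w_i .$$

Complementing all variables of block $j$ replaces $d_j$ by $-d_j$. So from any separated assignment we can reach every word without changing any $|d_j|$. By Lemma 3.3 a separated assignment exists. Thus $F$ is solvable.

Suppose a solution has a word $x\ne x^*$. Complement blocks to obtain the word $x^*$, and extend the result to a solution. At the first position where the two words differ, some $d_j$ changes from negative to positive. This increases $\sum_i d_i$ by $2|d_j|$. The later positions together decrease the sum by strictly less than $2|d_j|(\frac12+\frac14+\cdots)=2|d_j|$. Hence $W$ increases.

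It follows that every maximizer has word $x^*$, which proves 2. The maximum of $W$ determines all exponents $y_i+y_i'$, and therefore the word. This proves 1. □

It remains to realize some triangular sequence by an allocation instance. Its weights must be so close to 1 that violating $F$ never pays.

### 3.2 Borda and Quasi-Indifference scores

**Theorem 3.5** *The following hold even when $m=2n$.*

1. *For Borda scores, and for Quasi-Indifference scores with polynomially bounded $\varepsilon$, NPSW-Value is $\mathrm{FP}^{\mathrm{NP}}$-complete and NPSW-Item is $\mathrm{P}^{\mathrm{NP}}$-complete.*
2. *For Quasi-Indifference scores with any $\varepsilon$ as in Section 2.1, NPSW is NP-complete.*

**Proof.** Up to a common factor, an item of rank $j$ has score $M-j$. Here $M=m+1$ for Borda scores and $M=m+1/\varepsilon$ for Quasi-Indifference scores. For an integer $D\ge2$, set

$$T=2D^2,\qquad n=2T,\qquad m=4T,\qquad U=2M-T .$$

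STEP 1: *The instance.* Let $F$ be a 1-in-3 formula with at most $D$ clauses and with variables $v=1,\dots,\nu$, where $\nu<D$. Let integers $b_v\ge0$, called *offsets*, be given such that $S=\sum_v b_v^2$ satisfies $25S<D^2$.

We use rings as in the standard reduction to 3-dimensional matching (Garey & Johnson (1979)). A variable $v$ with $t$ occurrences has items $\ell_{v,i}$ and $r_{v,i}$ for $1\le i\le t$, with indices taken modulo $t$. Its $i$-th occurrence has the *true pair* $\{\ell_{v,i},r_{v,i}\}$ and the *false pair* $\{\ell_{v,i},r_{v,i+1}\}$. The items have *levels*

$$\rho(\ell_{v,i})=vD+b_v[i=1],\qquad \rho(r_{v,i})=T-vD-b_v[i=2],$$

where a bracket is 1 if its condition holds and 0 otherwise.

The agents and their *own* items are as follows.

- Each clause has one *positive* agent. Its own items are those in the true pairs of the three occurrences in the clause.
- Each clause has two *negative* agents. Their own items are those in the three false pairs.
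- The remaining agents, at least $T$ in number, are *dummies*. Each has two new own items, of levels $1$ and $T-1$.

There are $2n$ items, and their levels sum to $nT$. The own items of any agent have distinct levels in $\{1,\dots,T-1\}$.

Each agent ranks every own item at its level. It fills the other positions below $T$ with level-1 items of other dummies, and completes its ranking arbitrarily. Thus $rank_a(r)\ge\rho(r)$ always. Equality holds only for own items and for the item ranked first.

A solution $\tau$ of $F$ *induces* an allocation. Dummies receive their own items. In each clause, the positive agent receives the true pair of the true occurrence, and the negative agents receive the false pairs of the other two occurrences, in either order. For a true variable $v$, the holders of its first two true pairs have utilities $U-b_v$ and $U+b_v$. All other utilities equal $U$. The Nash product is

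$$U^n\prod_{v\text{ true}}\Big(1-\frac{b_v^2}{U^2}\Big)\ \ge\ U^n\Big(1-\frac S{U^2}\Big).\tag{2}$$

STEP 2: *Every allocation $P$ with $sw_N(P)\ge U^n(1-S/U^2)$ is induced by a solution.*

Put $e_a=u_a(P)-U$ and

$$s=\sum_a\sum_{r\in P(a)}\big(rank_a(r)-\rho(r)\big).$$

Then $s$ is a nonnegative integer, and $\sum_a e_a=-s$. We have $U>7T$ and $S<T/50$, so $\ln(1-S/U^2)\ge-2S/U^2$. Together with (1), this gives

$$\frac sU+\sum_a\frac{\min\{e_a^2,U^2\}}{4U^2}\le\frac{2S}{U^2}.$$

Hence $s=0$, and $|e_a|\le3\sqrt S<T$ for all $a$.

Since $s=0$, every item is ranked at its level by its holder. An agent with at most one item would have $e_a<T-M<-T$. An agent with at least three would have $e_a>M-2T>T$. So every agent holds exactly two items. A dummy ranks only its two own items at their levels, and therefore holds both. Consequently, every other agent also holds two own items.

The levels of the two items held by a clause agent $a$ sum to $T-e_a$. If we omit the offsets, this sum is a multiple of $D$ and differs from $T$ by at most $3\sqrt S+2\sqrt S<D$. It therefore equals $T$. This is possible only for an $\ell$-item and an $r$-item of the same variable. So positive agents hold true pairs, and negative agents hold false pairs.

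Call the $i$-th occurrence of $v$ true or false according to whether a positive or a negative agent holds $\ell_{v,i}$. If it is false, then $r_{v,i+1}$ is taken, so occurrence $i+1$ is false as well. Thus all occurrences of $v$ agree. Each clause has exactly one true occurrence, so $P$ is induced by a solution.

Taking all offsets to be 0, we obtain that $\mathrm{opt}\ge U^n$ if and only if $F$ is solvable. This proves part 2.

STEP 3: *Choosing the offsets.* For part 1, let $D$ be a sufficiently large fixed polynomial in $|\varphi|$. Write $U=f/g$ in lowest terms. Both $f$ and $g$ are polynomially bounded in $D$. For $i=1,\dots,N=3k^2$, let $p_i$ be the least odd prime not dividing

$$fg\prod_{h<i}(f^2-\beta_h^2g^2).$$

Choose $\beta_i\in\{1,\dots,p_i-1\}$ with $p_i\mid f+\beta_ig$, and put

$$w_i=1-\frac{\beta_i^2}{U^2}=\frac{(f-\beta_ig)(f+\beta_ig)}{f^2}.$$

Inductively, the product defining $p_i$ is a positive integer of at most $gf^{2N}$. Hence $\beta_i<p_i=O(N\log D)$, which is less than $U$. The sequence $(w_i)$ is therefore positive, and it is triangular by the choice of the primes.

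Take $F$ from Proposition 3.4. Give $y_i$ and $y_i'$ the offset $\beta_i$, and all other variables the offset 0. Both $S$ and the size of $F$ are bounded by a fixed polynomial in $|\varphi|$ and $\log D$. So the requirements of Step 1 hold for our choice of $D$.

By (2) and Step 2, $\mathrm{opt}=U^n\max_\tau W(\tau)$, and every optimal allocation is induced by a maximizer. The item $\ell_{v^*,1}$ and the positive agent of the corresponding clause complete an encoding. □

### 3.3 Ternary scores

**Theorem 3.6** *For Ternary scores, NPSW-Value is $\mathrm{FP}^{\mathrm{NP}}$-complete and NPSW-Item is $\mathrm{P}^{\mathrm{NP}}$-complete.*

The weights now have to come from the sizes of bundles. A *chain* is specified by integers $q_1,\dots,q_h$ with

$$q_1=3,\qquad 2q_i\le q_{i+1}\le2q_i+2.$$

It has agents $a_1,\dots,a_h$ and items $g_0,\dots,g_h$. Agent $a_i$ gives score 2 to $g_{i-1}$, and score 1 to $g_i$ and to each of $q_i-1$ private items. All scores not mentioned are 0. We call $g_0$ the *port* of the chain.

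Let $H_i^1$ and $H_i^0$ be the largest product of the utilities of $a_i,\dots,a_h$ when $g_{i-1}$ is, respectively is not, available to them. Put $G_i=H_i^1/H_i^0$. The *weight* of the chain is $\frac35G_1$.

**Lemma 3.7** *For all $i$, we have $H_i^0=q_i\cdots q_h$ and*

$$G_i=\Big(1+\frac2{q_h}\Big)\prod_{j=i}^{h-1}\Big(1+\frac1{q_j}\Big)\in\Big[1+\frac2{q_i},\ 1+\frac2{q_i-1}\Big].$$

*In particular, every weight is at least 1, and the chain with $h=1$ has weight 1.*

**Proof.** This is clear for $i=h$. For $i<h$, the choice of who receives $g_i$ gives

$$H_i^1=H_{i+1}^0\max\{q_i+2,\ (q_i+1)G_{i+1}\},\qquad H_i^0=H_{i+1}^0\max\{q_i,\ (q_i-1)G_{i+1}\}.$$

By induction and the bounds on $q_{i+1}$,

$$1+\frac1{q_i+1}\le G_{i+1}\le1+\frac1{q_i-1}.$$

So the two maxima are $(q_i+1)G_{i+1}$ and $q_i$. Thus $G_i=(1+1/q_i)G_{i+1}$, which lies in the stated interval. ◊

**Lemma 3.8** *In time polynomial in $N$, one can construct $N$ chains whose weights form a triangular sequence with $\prod_i w_i^2<10/9$.*

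**Proof.** Every chain starts with $3,8,18,\dots$, following the rule $q\mapsto2q+2$ up to the first term $q_s=V\ge10N$. We have

$$\Big(1+\frac1q\Big)\Big(1+\frac2{2q+2}\Big)=1+\frac2q .$$

Hence, however the chain continues, its weight is $G_sV/(V+2)$. By Lemma 3.7 this is at most $1+2/V^2$. Therefore $\prod_iw_i^2\le e^{4N/V^2}<10/9$.

To build the next chain, let $p$ be the least odd prime that does not divide $V(V+2)$ and occurs in no earlier weight. Let $t=\lceil\log_2p\rceil$, and choose a multiple of $p$ in the interval $[2^tV,\,2^tV+2^t)$. Move from $V$ towards this multiple by appending binary digits, that is, by steps $q\mapsto2q$ or $q\mapsto2q+1$. Stop at the first term $q\ge V$ for which $p\mid q(q+1)(q+2)$.

- If $p\mid q(q+2)$, end the chain. Then $p$ occurs in the factor $(q+2)/q$ of $G_s$.
- If $p\mid q+1$, append $2q$ as the last term. The last two terms contribute $((q+1)/q)^2$ to $G_s$.

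In both cases, $p$ occurs in no other factor of $G_s$. Hence it occurs in the new weight.

All terms are $O(pV)$, and the weight has $O(\log^2(pV))$ bits. If all earlier primes are at most $CN^2$, then $p=O(N\log^2(CN))$. This is at most $CN^2$ for a sufficiently large constant $C$. By induction, all chains have polynomial size. ◊

**Proof of Theorem 3.6.** Apply Proposition 3.4 to the weights from Lemma 3.8. Let $F$ have $\nu$ variables.

We cut the rings of Section 3.2 open. A variable $v$ with $t$ occurrences now has items $\ell_{v,1},\dots,\ell_{v,t}$ and $r_{v,1},\dots,r_{v,t+1}$, each of *size* 1. True and false pairs are defined as before. The item $r_{v,t+1}$ is the port of a new chain whose weight is that of $v$. The item $r_{v,1}$ is the port of a new chain of weight 1.

Following an idea of Lenstra et al. (1990), we replace each positive or negative agent by a *team* of three agents, one for each of its three pairs. A team member gives score 1 to both items of its pair. Each team also has two new items of size 2, to which its three members give score 2. There are no dummies.

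Let $n_0$ be the number of team members. The sizes sum to $2n_0+\nu$. Let $H$ be the product of $H_1^0$ over all chains, and put $\Gamma=H\,2^{n_0}(5/3)^\nu$.

A solution $\tau$ yields an allocation of Nash product $\Gamma W(\tau)\ge\Gamma$. In each team, one member takes the pair prescribed by $\tau$, and the other two take the items of size 2. Each variable leaves one port for its chain, namely $r_{v,t+1}$ if it is true and $r_{v,1}$ if it is false.

Now consider any allocation $P$. Let $J$ be the set of chains whose first agent holds the port. Let $\mu$ be the number of team members with utility different from 2. Let $\lambda$ be the total size of the sized items whose holders give them score 0. The utilities of the team members sum to $2n_0+\nu-|J|-\lambda$.

Every integer $u\ge0$ with $u\ne2$ satisfies $u\le\frac9{10}\cdot2\cdot(5/3)^{u-2}$. Therefore

$$sw_N(P)\le\Gamma\Big(\frac35\Big)^{\lambda}\Big(\frac9{10}\Big)^{\mu}\prod_{j\in J}\mathrm{weight}(j).\tag{3}$$

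The last product is less than $10/9$. So an optimal allocation has $\lambda=\mu=0$. In each team, two members then hold the items of size 2, and the third holds its pair.

As before, the holder of $\ell_{v,i}$ marks occurrence $i$ as true or false. For $2\le i\le t$, the item $r_{v,i}$ lies in exactly one held pair. Hence occurrence $i$ is true if and only if occurrence $i-1$ is true. We obtain a solution $\tau$, and (3) reads $sw_N(P)\le\Gamma W(\tau)$.

Thus $\mathrm{opt}=\Gamma\max_\tau W(\tau)$, and every optimal allocation yields a maximizer. The item $\ell_{v^*,1}$ and the member of a positive team who values it complete an encoding. □

### 3.4 Lexicographic scores

Exponential weights are directly available here, so Proposition 3.4 is not needed. We pad with dummy agents as Darmann & Schauer (2015) do. The use of a large item to make an agent indifferent to small ones is familiar from Garg et al. (2024).

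**Theorem 3.9** *For Lexicographic scores, NPSW-Value is $\mathrm{FP}^{\mathrm{NP}}$-complete and NPSW-Item is $\mathrm{P}^{\mathrm{NP}}$-complete.*

**Proof.** Let $C_1,\dots,C_q$ be the clauses of $\varphi$ followed by the unit clauses $x_1,\dots,x_k$. For an assignment $x$, let $\sigma(x)$ be the sum of $2^{-j}$ over the satisfied clauses $C_j$. Then $x^*$ is the unique maximizer of $\sigma$, and it forms the last $k$ of the $q$ binary digits of $\sigma(x^*)$.

Set $L=2q+3$ and $h=10Lk$. Rescale the scores so that rank $j$ has score $2^{1-j}$. There is an item $b_i$ for each variable and an item $c_j$ for each clause. Each literal has an agent and a private item. There are also $h$ dummy agents, each with a dummy item.

- The agent of a literal of $x_i$ ranks $b_i$ first and its private item in position $2L+1$. If $C_j$ contains the literal, it ranks $c_j$ in position $3L+1+j$. The dummy items fill the highest free positions, and the remaining items follow.
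- A dummy agent ranks its own dummy item first, then the other dummy items, and then the rest.

Give every private or dummy item to its agent. Give $b_i$ to the literal of $x_i$ that is false under $x^*$, and give the item of each satisfied clause to one of its true literals. Allocate the remaining items arbitrarily. This shows

$$2^{2Lk}\,\mathrm{opt}\ge1+2^{-L}\sigma(x^*).\tag{4}$$

Let $P$ be optimal. A bundle of $s\ge1$ items is worth at most $2^{s-1}$ times its best item, and $m-n=k+q$. If some dummy agent had no dummy item, we would obtain $sw_N(P)\le2^{k+q-h}$, contradicting (4). So each dummy agent holds exactly one dummy item.

Set $x_i=1$ if and only if the agent of $\neg x_i$ holds $b_i$. Then no agent of a true literal holds its first-ranked item. Such an agent has utility at most

$$2^{-2L}\Big(1+\sum_j2^{-L-j}+2^{2L+1-h}\Big),$$

where the sum is over the clauses that contain its literal and whose items it holds. The agent of a false literal has utility at most $1+2^{1-2L}$. A dummy agent has utility at most $1+2^{1-h}$.

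Since $(k2^{2L}+h)2^{1-h}\le2^{-2L}$, multiplying these bounds gives

$$2^{2Lk}\,\mathrm{opt}\le\exp\big(2^{-L}\sigma(x)+(2k+1)2^{-2L}\big)\le1+2^{-L}\sigma(x)+(2k+5)2^{-2L}.$$

The last step uses $e^y\le1+y+y^2$ for $0\le y\le2^{1-L}$. As $(2k+5)2^{-L}<2^{-q}$, we conclude with (4) that

$$\sigma(x^*)\le2^L\big(2^{2Lk}\,\mathrm{opt}-1\big)<\sigma(x)+2^{-q}.$$

All values of $\sigma$ are multiples of $2^{-q}$. Hence $x=x^*$, and rounding the middle term down to such a multiple gives $\sigma(x^*)$. The item $b_k$ and the agent of $\neg x_k$ complete an encoding. □

Optimal allocations are computed in practice by integer programs with logarithmic coefficients (Caragiannis et al. (2019)). Our encodings show that small objective coefficients are unlikely to suffice in any formulation, whatever auxiliary variables it uses.

**Corollary 3.10** *The following hold for Borda scores and for Ternary scores.*

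1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $\mathrm{opt}$ with logarithmically many NP queries.*
2. *Unless $\mathrm P^{\mathrm{NP}}=\mathrm P^{\mathrm{NP}[\log]}$, instances cannot be translated in polynomial time into feasible 0/1 linear programs with polynomially bounded integer objective coefficients, in such a way that every optimal solution decodes in polynomial time to an optimal allocation.*

**Proof.** Part 1 follows from Theorems 3.1, 3.5 and 3.6. For part 2, translate an encoding of $\varphi$, and find the optimal value of the program with logarithmically many queries. Then ask whether some solution of this value decodes to an allocation with $r\in P(a)$. The answer is $x_k^*$. □

### 3.5 The limit of approximation for Borda scores

As is customary, approximation factors refer to the geometric mean $sw_N(P)^{1/n}$.

**Theorem 3.11** *There is a constant $\gamma>0$ such that, for every fixed integer $c\ge2$, it is NP-hard to approximate the maximum geometric mean within $1+\gamma/c^2$ on Borda instances with $m=cn$. For $c\ge3$, the factor $(1-4/c^2)^{-1/2}=1+O(1/c^2)$ can be achieved in polynomial time.*

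**Proof.** Divide all scores by $m$.

*Upper bound.* This is a direct application of a known rounding theorem. Compute a Fisher market equilibrium with unit budgets. Its utilities $u_a^*$ maximize the Nash product over fractional allocations (Eisenberg & Gale (1959)). Each agent can afford a $1/n$ share of everything, so $u_a^*>c/2$. An item $r$ bought by agent $a$ has price $u_a(r)/u_a^*<2/c$.

Barman & Krishnamurthy (2019) compute in polynomial time an integral equilibrium with the same prices and with new budgets $e_a$. These budgets sum to $n$, and each differs from 1 by at most the largest price. Agent $a$ then has utility $e_au_a^*$. By concavity of the logarithm on $[1-2/c,\,1+2/c]$, the average of the numbers $\ln e_a$ is at least $\frac12\ln(1-4/c^2)$.

*Lower bound.* Consider 3-dimensional matching on sets $X,Y,Z$ of size $q$, with each element in one to three triples. For some constant $\eta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has size at most $(1-\eta)q$ (Petrank (1994)). Let there be $t$ triples, so that $q\le t\le3q$. Set $n=100t$ and $m=cn$.

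We again adapt the gadget of Lenstra et al. (1990). Each triple is a *core agent*. The *core items* are

- $2c-1$ private items of size 1 for each triple,
- $\deg(x)-1$ items of size 1 for each $x\in X$, and
- one item of size $1/2$ for each element of $Y\cup Z$.

A core agent's *own* items are its private items and the items of its three elements. There are $2ct+q\le m/32$ core items. The other $98ct-q$ items are *fillers*. They are divided as evenly as possible, as own items, among $99t$ *filler agents*. Each filler agent has $d$ or $d+1$ own items, where $d\ge1$ and $c/2\le d+1\le c$.

A filler agent ranks its own items first and the core items last. A core agent ranks its own items of size 1 first, its two own items of size $1/2$ in positions $m/2+1$ and $m/2+2$, and all other core items last.

Give each core item the price $\text{size}/(2c)$, and each filler the price $p=\ln(1+1/d)\ge1/c$. The *surplus* of an agent is the logarithm of its utility minus the price of its bundle. We bound the surplus of both kinds of agents.

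Let $\kappa=\max_{i\ge1}(\ln i-pi)$, with $i$ ranging over the integers. The maximum is attained at both $d$ and $d+1$. Since $p(d+1)\le\ln4$, we have $\kappa\ge\ln(c/8)$. A filler agent holding $i$ fillers and $j$ core items has surplus at most

$$\ln\Big(i+\frac j{32}\Big)-\frac j{4c}-pi\ \le\ \ln\max\{i,c/8\}-pi\ \le\ \kappa .$$

For a core agent, every item costs at least its score divided by $2c$. Its surplus is therefore at most $\kappa'=\ln(2c)-1$. Call the agent *good* if it holds only own items, of total size exactly $2c$, and *bad* otherwise.

If the agent holds an item that is not its own, the bound on its surplus drops by at least $15/(64c)$. If it holds only own items, of total size $z\ne2c$, then $|z-2c|\ge1/2$. By (1), its surplus is at most $\ln z-z/(2c)\le\kappa'-1/(64c^2)$.

Let $\Lambda$ be $t\kappa'+99t\kappa$ plus the sum of all prices. Summing the surpluses, every allocation with $\mu$ bad agents satisfies

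$$\ln sw_N(P)\le\Lambda-\frac{\mu}{64c^2}.\tag{5}$$

Suppose there is a perfect matching. Give all private items and fillers to their agents. Give each matched triple its two items of size $1/2$, and each other triple one item of its element of $X$. If core items were worth their sizes and fillers were worth 1, the Nash product would be $e^\Lambda$. Each actual score is at least $1-2c/m=1-2/n$ times this nominal value. So the geometric mean is at least $(1-2/n)e^{\Lambda/n}$.

Suppose instead that every matching has size at most $(1-\eta)q$. If all triples containing some $x\in X$ are good, one of them holds no item of $x$. That triple must hold both of its items of size $1/2$. Choosing one such triple for each such $x$ gives a matching. Hence $\mu\ge\eta q\ge\eta n/300$. By (5), the geometric mean is at most $e^{\Lambda/n}e^{-\eta/(19200c^2)}$.

For large $n$, the two cases differ by a factor greater than $1+\gamma/c^2$, where $\gamma=\eta/20000$. □

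## 4 Conclusion

For Borda, Lexicographic and Ternary scores, and for Quasi-Indifference scores with polynomially bounded parameter, computing the maximum Nash product is $\mathrm{FP}^{\mathrm{NP}}$-complete. It is thus as hard as with arbitrary utilities written in binary. For Borda scores with $c$ items per agent, the best polynomial-time approximation factor is $1+\Theta(1/c^2)$ as the integer $c$ grows, unless $\mathrm P=\mathrm{NP}$.

Two questions remain open. The first is which fixed sets of scores, besides those containing $\{0,1,2\}$, make NPSW-Item $\mathrm P^{\mathrm{NP}}$-complete. The second is the optimal constant in Theorem 3.11.
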